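# Improved Approximation Algorithms for Arc Orienteering Problems in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Arc Orienteering Problem (AOP) in undirected graphs, with prescribed endpoints and a strict time budget. The best ratios known to us are $6+\epsilon+o(1)$ for general profits and $4+\epsilon$ for unit profits. We prove two results. (i) For every fixed $\epsilon>0$, there is a deterministic polynomial-time approximation algorithm with ratio $1+2/\sqrt e+\epsilon<2.214+\epsilon$ for general profits, and with ratio $2+\epsilon$ for unit profits. (ii) For general profits, there is a randomized **quasi-polynomial-time** algorithm whose expected profit is at least $\mathrm{OPT}/1.64$. Both bounds for general profits extend to the Mixed Orienteering Problem (MOP) in undirected graphs. The second therefore also holds for the undirected Orienteering Problem (OP), whose best published ratio is $2+\epsilon$, in polynomial time.

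**Keywords:** Arc Orienteering Problem, Orienteering Problem, Mixed Orienteering Problem, Approximation Algorithms, Prize-Collecting TSP.

## 1 Introduction

In the AOP, introduced by Souffriau et al. [19], every edge of a graph has a travel time and a profit. We seek a walk between two given nodes that respects a time budget and collects as much profit as possible. Time is paid on every traversal, while profit is earned once. In the OP the profits lie on the nodes, and in the MOP they lie on both nodes and edges. These problems model tourist and bicycle trips in which the roads themselves are attractions.

Gavalas et al. [11] gave the first approximation algorithms for the AOP. In undirected graphs they lose a factor of three in a reduction to the OP, and then apply the $(2+\epsilon)$-approximation of Chekuri et al. [10]. We reduce the first loss. With more running time we also go below the factor two, which no black-box use of [10] could do, since the AOP contains the OP. Our contributions, all for undirected graphs, are as follows.

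- A $\rho$-approximation for the OP yields a $(1+\rho e^{-1/\rho}+\epsilon)$-approximation for the AOP, and a $(\rho+\epsilon)$-approximation when all edges have unit profit. In polynomial time this gives the ratios $1+2/\sqrt e+\epsilon$ and $2+\epsilon$.
- The AOP, the MOP and the OP have a randomized $1.64$-approximation in quasi-polynomial time. The budget is never exceeded, and the guarantee on the profit is in expectation.

We do not obtain a ratio below two in polynomial time. The exponent in the running time of the second algorithm is very large.

The second algorithm works through the distance scales in increasing order. At each scale it finds the regions that contain a large profitable walk. Inside such a region, the optimum can be cut into simple paths that are cheap to attach. We solve a linear program over such paths, round it, and replace the region by a single node with a menu of solutions. The main difficulty is to make the rounding loss occur once, rather than once per scale.

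Section 2 discusses related work. Section 3 reduces the AOP to a problem with profits on nodes, and Section 4 gives the polynomial-time algorithm. Sections 5 and 6 give the $1.64$-approximation. Section 7 treats the MOP.

## 2 Related work

Blum et al. [6] introduced the excess of a path and obtained the first constant ratio for the rooted OP. With two prescribed endpoints, Bansal et al. [4] obtained ratio $3$ and Chekuri et al. [10] obtained $2+\epsilon$; see [16] for general profits. Paul et al. [18] gave ratio $2$ for closed tours. We know of no published ratio below two for general undirected graphs, even in quasi-polynomial time. For directed graphs, the recent constant ratio of Zhao and Xiao [22] for the OP carries over to the AOP through [11, Theorem 2]. We do not treat directed graphs further.

The factor two has been beaten for related minimization problems. Gholami et al. [12] did so for $k$-MST. For prize-collecting TSP, Blauth et al. [5] obtained $1.599$ and Alimi [1] obtained $3/2$. These last two guarantees multiply the penalties as well as the length, so they do not directly bound the collected profit. We use three lemmas of [1], which build on [2, 14].

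Several other ideas are borrowed. Guessing points of the optimum follows [3, 10], and discarding parts of large excess follows [4, 6]. Subdividing edges is used in [1, 11]. Sampling paths and then attaching a doubled forest appears in [7], and averaging two prize-collecting algorithms appears in [13]. We also use continuous greedy [9], region growing [17], and recursion over cuts with few crossings in the spirit of [20, 21].

## 3 The Arc Orienteering Problem

An instance consists of an undirected graph $G=(V,E)$, nonnegative rational times $t_e$ and profits $p_e$, nodes $s,l$, and a budget $B$. We maximize the profit of the distinct edges on an $s$–$l$ walk of length at most $B$, and we assume that such a walk exists.

Fix a sufficiently small constant $\epsilon>0$ with $1/\epsilon$ an integer, and put
$$M=\epsilon^{-6},\qquad \eta=\epsilon^6,\qquad \gamma=\epsilon^5 .$$
In error terms, $O(\cdot)$ hides absolute constants. To *guess* a value means to try all possibilities and keep the best feasible output.

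If an optimal walk has at most $1/\epsilon$ edges of positive profit, we guess them and join them by shortest paths. We therefore assume that it has more.

A *multi-leg instance* consists of a metric $d$, a set of points called *customers*, at most $1/\epsilon+1$ pairs of points called *legs*, and a budget. A solution has one walk for each leg, with total length within the budget. Its value is the number of distinct customers visited.

**Lemma 1.** *After polynomially many guesses, we obtain a multi-leg instance $\mathcal I$, a one-leg instance $\mathcal I_0$, and numbers $\Pi\le\mathrm{OPT}$ and $\xi>0$ with the following properties.*

1. *Both instances have a solution of value $P$, where $\Pi+\xi P\ge(1-\epsilon)\mathrm{OPT}$.*
2. *A solution of value $N$ yields, in polynomial time, an AOP solution of profit at least $\xi N-2\epsilon\,\mathrm{OPT}$ in the case of $\mathcal I_0$, and at least $\Pi+\xi N-2\epsilon\,\mathrm{OPT}$ in the case of $\mathcal I$.*

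*Proof.* Guess the set $F$ of the $1/\epsilon$ most profitable edges of an optimal walk, with the order and direction of their first traversals. Let $\Pi$ be their total profit and $p_0$ their least profit, so $0<p_0\le\epsilon\,\mathrm{OPT}$. Reset to zero the profits of $F$ and of all edges with profit above $p_0$.

Put $\xi=\epsilon p_0/|E|$ and $k_e=\lfloor p_e/\xi\rfloor$. Subdivide each edge $e$ into $k_e+1$ equal parts. The new nodes are the customers, and $d$ is the shortest-path metric. The instance $\mathcal I_0$ has the leg $(s,l)$ and budget $B$. The legs of $\mathcal I$ are the gaps before, between and after the edges of $F$, and its budget is $B-t(F)$. The optimal walk solves both instances, and rounding the profits loses at most $\xi|E|=\epsilon p_0$. This proves (1).

For (2), expand the solution into an $s$–$l$ walk $W'$ of the subdivided graph, inserting $F$ in the case of $\mathcal I$. Cut $W'$ at its visits to original nodes. Each part either crosses an edge or returns to its starting node. The crossings form a walk $W$ in $G$.

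Suppose that $W$ misses an edge $e$ on which $W'$ visits $j_e>0$ customers, and put $x_e=j_e/(k_e+1)$. Then $e$ has an end on $W$, and the discarded parts inside $e$ have length at least $2t_ex_e$. Thus $x$ is a fractional knapsack solution with sizes $2t_e$ and capacity $t(W')-t(W)$. Taking edges in order of density gives a set within this capacity of profit at least $\sum_e p_ex_e-p_0$. Add two copies of each of them to $W$. Since $p_ex_e\ge\xi(j_e-1)$, the profit outside $F$ is at least $\xi N-\xi|E|-p_0\ge\xi N-2\epsilon\,\mathrm{OPT}$. ∎

The *excess* $\mathrm{ex}(W)$ of a walk is its length minus the distance between its ends. It is at least the sum of the excesses of any edge-disjoint subwalks. If $W$ starts at $a$, the *regret* of a step from $u$ to $v$ is $d(a,u)+d(u,v)-d(a,v)$. Regrets are nonnegative and sum to $\mathrm{ex}(W)$.

We may assume $P\ge1$, since otherwise $F$ alone is nearly optimal. Replace each customer by $M$ copies at distance zero and rescale $P$ and $\xi$. Then $P$ is a multiple of $M$.

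**Lemma 2.** *After polynomially many guesses, the legs of $\mathcal I$ are subdivided into at most $2M$ pairs $(a_j,b_j)$, called pieces, and we know a number $\Delta>0$ such that:*

1. *Any walks for the pieces with total excess at most $\Delta$ form a feasible solution.*
2. *There are paths for the pieces through disjoint sets of customers, at least $(1-2\epsilon)P$ customers in total. Each has at most $P/M$ customers and excess at most $\gamma\Delta/2$. Their total excess is at most $(1-\epsilon)\Delta$.*

*Proof.* Scale the distances and the budget to integers, and add $1/2$ to the budget. This does not change feasibility. Cut the solution of value $P$ after every $P/M$ new customers, shortcut the parts, and guess their ends. There are between $M$ and $2M$ parts. Let $\Delta$ be the budget minus $\sum_jd(a_j,b_j)$. Then (1) holds, and the parts have total excess at most $\Delta$. Replace the $2\epsilon M$ parts of largest excess by direct edges. This loses at most $2\epsilon P$ customers and removes at least an $\epsilon$ fraction of the excess. Every other part has excess at most $\Delta/(2\epsilon M)=\gamma\Delta/2$. ∎

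## 4 A Polynomial-Time Algorithm for the AOP in Undirected Graphs

**Theorem 3.** *Fix $\rho\ge1$. A polynomial-time $\rho$-approximation for the undirected OP with general profits yields, for every fixed $\epsilon>0$, a polynomial-time $(1+\rho e^{-1/\rho}+\epsilon)$-approximation for the undirected AOP. For unit profits it yields a $(\rho+\epsilon)$-approximation.*

*Proof.* Applying the OP algorithm to $\mathcal I_0$ gives profit at least $\xi P/\rho-2\epsilon\,\mathrm{OPT}$.

For a second solution, guess the excess of each path of Lemma 2, rounded up to a multiple of $\epsilon\Delta/(2M)$. This gives a budget for each piece, and these budgets are jointly feasible. Perform $N=2M/\epsilon$ iterations. In each one, give customer $v$ the weight $w_v=(1-1/N)^{c_v}$, where $c_v$ counts the stored walks through $v$. Then run the OP algorithm for every piece and store the resulting walks.

Put $\Phi=\sum_v(1-w_v)$ and $P'=(1-2\epsilon)P$. The walks of one iteration have total weight at least $(P'-\Phi)/\rho$. Each customer lies on at most $\epsilon N$ of them, so $\Phi$ grows by at least $(1-\epsilon)(P'-\Phi)/(\rho N)$. At the end, $\Phi\ge(1-e^{-(1-\epsilon)/\rho})P'$.

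Choosing one stored walk for each piece, uniformly and independently, misses $v$ with probability at most $w_v$. We try all of the constantly many choices. By Lemma 1, the best one gives profit at least $\Pi+(1-e^{-1/\rho})\xi P-O(\epsilon)\mathrm{OPT}$.

Let $\rho'=1+\rho e^{-1/\rho}$. Averaging the two bounds with weights $1-1/\rho'$ and $1/\rho'$ gives $(\Pi+\xi P)/\rho'-O(\epsilon)\mathrm{OPT}$.

With unit profits, $\Pi=1/\epsilon$. Either $\mathrm{OPT}\le\epsilon^{-2}$ and we enumerate, or $\Pi\le\epsilon\,\mathrm{OPT}$ and the first solution suffices. In both statements we finally rescale $\epsilon$. ∎

The algorithm of [10, 16] now gives the following.

**Corollary 4.** *For every fixed $\epsilon>0$, the undirected AOP has a deterministic polynomial-time $(1+2/\sqrt e+\epsilon)$-approximation. For unit profits the ratio is $2+\epsilon$.*

## 5 Rounding and Sparse Paths

This section gives the two subroutines of the second algorithm. From now on,
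$$\alpha=1.638 .$$

Consider a connected graph with lengths $c\ge0$ and a root $r$. Write $\partial S$ for the edges leaving a node set $S$. Call $(x,y)$ *feasible* if $x\ge0$, $0\le y\le1$, $y_r=1$, and $x(\partial S)\ge2y_v$ whenever $v\in S$ and $r\notin S$. For a subgraph $W$, let $\overline W$ be the set of nodes it misses.

We quote the next lemma from Alimi [1]. Part (a) is the sum of the inequalities in his Lemmas 2.1 and 2.2. Part (b) is his Lemma 4.2 for Goemans–Williamson growth with an inactive root.

**Lemma 5 ([1]).** *Let $\beta,\pi\ge0$ be node weights that vanish at $r$. The following objects can be computed in polynomial time.*

*(a) A node set $X\ni r$ and a closed walk $W$ from $r$ such that, for every feasible $(x,y)$,*
$$c(W)+\pi(\overline W)\le\tfrac32c(x)+\sum_{v\in X}4\beta_v(1-y_v)+\sum_{v\notin X}\bigl(\pi_v(1-y_v/4)-2\beta_vy_v\bigr).$$

*(b) Numbers $\lambda_S\ge0$, for sets $S\not\ni r$, with $\sum_{S:e\in\partial S}\lambda_S\le c_e$ for every edge $e$. Each $\lambda_S$ is paid by nodes of $S$, and node $v$ pays at most $\beta_v$ in total. Moreover, for any node set $R\ni r$, one can compute a forest $T$ containing $R$, each of whose trees meets $R$, with $c(T)+2\beta(\overline T)\le2\sum_{S\cap R=\emptyset}\lambda_S$.*

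The next lemma multiplies only the length by $\alpha$ and loses no profit. This is what prevents losses from compounding across scales.

**Lemma 6.** *Suppose we are given closed walks $Z$ from $r$ with weights $z_Z\ge0$, and numbers $0\le y_v\le\min\{1,\sum_{Z\ni v}z_Z\}$ for $v\ne r$. Put $L=\sum_Zz_Zc(Z)$. For any profits $\pi\ge0$ with $\pi_r=0$, we can find in polynomial time a closed walk $W$ from $r$ with*
$$\pi(W)-c(W)\ge\sum_v\pi_vy_v-\alpha L .$$

*Proof.* Let $x$ be the weighted sum of the edge vectors of the walks, and put $y_r=1$. Then $(x,y)$ is feasible and $c(x)=L$. Apply Lemma 5(b) with $\beta=\pi/4$, and let $\hat\pi_v\le\pi_v$ be four times the payment of $v$. We have
$$\sum_v\hat\pi_vy_v\le4\sum_S\lambda_S\max_{v\in S}y_v\le2\sum_S\lambda_Sx(\partial S)\le2L. \tag{1}$$
Given a closed walk $W_0$ from $r$, let $R$ be its node set and add two copies of the forest $T$. The resulting walk $W$ satisfies
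$$c(W)+\pi(\overline W)\le c(W_0)+\hat\pi(\overline{W_0}). \tag{2}$$

We build two candidates for $W_0$. The first includes each $Z$ independently with probability $\min\{1,0.8z_Z\}$. The expectation of the right side of (2) is at most
$$0.8L+\sum_v\hat\pi_ve^{-0.8y_v},$$
and the method of conditional expectations attains this bound.

The second comes from Lemma 5(a), with penalties $\hat\pi$ and $\beta_v=\hat\pi_v(4-y_v)/(16-8y_v)$. This choice makes the two possible terms for $v$ equal. The right side of (2) is then at most
$$1.5L+\sum_v\hat\pi_v\Bigl(1-\frac{y_v(3-y_v)}{4-2y_v}\Bigr).$$

Average these bounds with weights $2/3$ and $1/3$. The better candidate has value at most $\frac{31}{30}L+\sum_v\hat\pi_v(1-y_vg(y_v))$, where
$$g(y)=\frac23\int_0^{0.8}e^{-ay}\,da+\frac16+\frac1{12-6y}.$$
The function $g$ is convex on $[0,1]$, with $g(7/8)>0.6983$ and $-0.004<g'(7/8)<0$. Its tangent at $7/8$ shows that $g\ge0.6978$ on $[0,1]$. By (1) and (2),
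$$c(W)+\pi(\overline W)\le\Bigl(\frac{31}{30}+2\cdot0.3022\Bigr)L+\sum_v\hat\pi_v(1-y_v)\le\alpha L+\sum_v\pi_v(1-y_v).$$
Subtracting both sides from the total profit proves the claim. ∎

Now let $d$ be a metric on $n$ points, with positive integer distances between distinct points. Write $\mathcal B(a,r)$ for the closed ball of radius $r$ around $a$. A path on distinct points is *$\kappa$-sparse* if, for every point $a$ and every $r>0$,
$$\sum_{e\text{ with an end in }\mathcal B(a,r)}\min\{d(e),r\}\le\kappa r ,$$
where the sum is over the edges of the path.

**Lemma 7.** *Given a point set $S$ and integers $\kappa,X\ge1$, there is a family $\mathcal Z$ of paths on distinct points of $S$, containing all $\kappa$-sparse ones of excess at most $X$, with the following property. Suppose at most $n$ weighted items lie at points of $S$. For any prescribed ends, excess at most $X$, and number $q$, we can find a path in $\mathcal Z$ with these ends and this excess, together with $q$ items on it, of maximum weight. The running time is $n^{O(\kappa^3\log^2n)}$ times a polynomial in $X$ and the input size.*

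*Proof.* Let $Z$ be $\kappa$-sparse, and let $Y$ be any set of at least two of its points. We first find a ball that splits $Y$ and is crossed by few edges of $Z$.

Let $r$ be the least radius for which some ball $\mathcal B(a,r)$ with $a\in Y$ contains more than half of $Y$. Choose a maximal subset of $Y\cap\mathcal B(a,r)$ with pairwise distances above $r/2$. Each subpath between consecutive chosen points contributes at least $r/2$ to the sparsity sum of $\mathcal B(a,3r/2)$. Hence at most $3\kappa+1$ points are chosen. For one of them, say $b$, the ball $\mathcal B(b,r/2)$ contains at least $|Y|/(6\kappa+2)$ points of $Y$.

For $x\in[r/2,r)$, the ball $\mathcal B(b,x)$ contains at most half of $Y$. For uniform $x$, it is crossed by at most $2\kappa$ edges of $Z$ in expectation. This gives the required ball.

Repeating this split separates all points of $Z$ within depth $N=\lceil(6\kappa+2)\ln n\rceil$. Each cell of the recursion meets $Z$ in at most $2\kappa N+1$ maximal subpaths.

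The algorithm tries all such recursions. A subproblem consists of a cell and a list of at most $2\kappa N+1$ pairs, which are to be joined by disjoint paths inside the cell. It is solved directly if all the paths are single points. Otherwise we try every ball, all lists for the two subcells, and every way of linking their paths by single edges. We keep the best weight for each number of items and each total excess up to $X$. Let $\mathcal Z$ consist of the paths obtainable within depth $N$. There are $n^{O(\kappa N)}$ choices per call, which gives the time bound. ∎

## 6 A 1.64-Approximation Algorithm for the AOP in Undirected Graphs

We start from Lemma 2 and guess $P$. Let $n$ be the number of points. Measure lengths in units of $\eta\Delta/(n+2M)$, and replace every distance $x$ between distinct points by $\lfloor x\rfloor+1$. The result is a metric, and now $\Delta=(n+2M)/\eta$. The paths of Lemma 2 have at most $n+2M$ edges in total. Each therefore has excess at most $\gamma\Delta/2+\eta\Delta$, and their total excess is at most $(1-\epsilon+\eta)\Delta$. Any walks of total excess at most $(1-\eta)\Delta$ in the new metric are feasible.

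Put $h=\lceil\log_2\Delta\rceil$ and $\delta=\eta/(Mh)$. Let $J$ be the least integer with $(1+\eta)^{J-1}\ge1/\delta$, and set
$$H=4^J,\qquad \Lambda=\frac{2MH}{\delta},\qquad K=\frac{9\Lambda}{\epsilon},\qquad \kappa=62(8Kh+5\Lambda+1).$$
All four numbers are $(\log n)^{O(1)}$. We always use Lemma 7 with sparsity $2\kappa$ and $X=n\Delta$.

**Sites and items.** A *site* is a point $v$ that owns a set of customers. Different sites own disjoint sets. A site has a menu of *options*, each a closed walk from $v$ collecting some of its customers. The menu includes the empty walk and a walk collecting all of them.

Let $\varphi_v$ be the lower convex envelope of the pairs (number collected, length) in the menu. We give $v$ one *item* per customer it owns. Its $i$-th item has *fee* $\varphi_v(i)-\varphi_v(i-1)$, so fees are nonnegative and nondecreasing. At a *price* $\theta$, define
$$\pi_v(\theta)=\sum_{\text{items of }v}\max\{0,\theta-\text{fee}\}.$$
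This equals the maximum, over the options of $v$, of $\theta$ times the number collected minus the length. Initially every customer is a site with one item of fee zero.

**Supplies.** A *supply at price $\theta$* is a walk for one piece $(a_j,b_j)$, together with $N$ customers on it, such that $\theta N-\mathrm{ex}\ge2\theta P$ and each of these customers $v$ satisfies
$$d(a_j,v)+d(v,b_j)\le d(a_j,b_j)+3\gamma\Delta .$$
A supply turns spare budget into new customers.

**Lemma 8.** *Given a supply at price $\theta$, a set $X$ of fewer than $P$ customers, and an integer $1\le k\le P$, we can find a walk for the same piece through $k$ customers outside $X$ with excess at most $\theta k+3\gamma\Delta$.*

*Proof.* Let $e$ be the excess of the supply. It has at least $P+e/\theta$ customers outside $X$. In order of first visit, they form more than $e/(\theta k)$ full groups of size $k$. The subwalk through some group has total regret at most $\theta k$. Join its ends directly to $a_j$ and $b_j$. If $v$ is its last customer, the resulting excess is this regret plus $d(a_j,v)+d(v,b_j)-d(a_j,b_j)$. ∎

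**The rounds.** We try the prices $\theta=(1+\epsilon)^{-i}\Delta/(\epsilon P)$ for $i=0,1,\dots$, stopping at the first one that is at most $\epsilon\Delta/P$. For each price, we start from the initial sites and perform a round for each scale $\sigma=1,2,4,\dots$ with $\sigma\le\Delta/\Lambda$. There are at most $h$ rounds, and each has four steps.

1. For each point $a$, apply Lemma 7 to the sites in $\mathcal B(a,\sigma)$. Maximize the sum of $\pi_v(\theta)$ on a path, minus the length of that path when closed through $a$. Call $a$ *thick* if the maximum is at least $K\sigma$, and call the closed walk its *witness*. Choose a maximal set $A$ of thick points at pairwise distances above $2\sigma$. These are the *centres*. Write $d_A(v)$ for the distance from $v$ to $A$.

2. For each piece, run a $3$-approximation for the OP, with unit profits on $A$ and budget $d(a_j,b_j)+2\gamma\Delta$. Insert the witnesses of the visited centres, and at their sites insert options attaining $\pi_v(\theta)$. Record the result if it is a supply.

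3. Guess an integer $R\in[3\sigma,H\sigma]$. Link centres at distance at most $3R$. Each component defines a *region*, containing the sites with $d_A(v)\le R$ whose nearest centre lies in that component. Fix a spanning tree of its links, called its *skeleton*, and one centre as its *representative*. Remove the sites of all regions from the current set of sites.

4. Discard each region with more than $\delta\Delta/(H\sigma)$ centres. Guess some regions to *set aside* for the final step, fewer than $\epsilon^{-3}$ over all rounds. Replace every other region by a new site at its representative, owning all customers of its old sites.

A retained region has a skeleton of length $\tau\le3\delta\Delta$, and its sites lie within $3\delta\Delta$ of its representative. By induction, every customer is within $3h\delta\Delta\le\eta\Delta$ of its owner. After shortcutting, every option therefore has integer length at most $n\Delta$.

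It remains to define the menu of a new site. The *contracted graph* of a region consists of its sites, with their distances, and a root $r$ joined to each site $v$ by an edge of length $d_A(v)$. A closed walk from $r$ becomes a closed walk from the representative at extra length at most $2\tau$. To do this, lead the root edges to the nearest centres, and take each skeleton edge once or twice as parity requires.

For every $\theta'=i/j$ with integers $0\le i\le n\Delta$ and $1\le j\le n$, solve
$$\max\ \sum_v\pi_v(\theta')y_v-\alpha\sum_Zz_Zc(Z),\qquad z\ge0,\quad 0\le y_v\le\min\Bigl\{1,\sum_{Z\ni v}z_Z\Bigr\}.$$
Here $Z$ ranges over the paths of $\mathcal Z$ in the region, closed through $r$, and $c$ is length in the contracted graph. Lemma 7 separates the dual. The ellipsoid method [15] thus gives an optimal solution of polynomial support.

Round this solution by Lemma 6, expand the walk, and insert options attaining $\pi_v(\theta')$ at its sites. Add the result to the menu. Also add the empty walk and any tour of all the owned customers.

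**Lemma 9.** *Suppose some $\kappa$-sparse paths on the sites of a replaced region have total length $L$ when closed through $r$. Suppose $k$ distinct items at their sites have total fee $f$. Then the new site satisfies $\varphi(k)\le\alpha L+f+2\tau$.*

*Proof.* The case $k=0$ is trivial. Otherwise, let $\theta'$ be the slope of a segment of $\varphi$ containing $k$. It is one of the values tried. The given paths show that the linear program has value at least $\theta'k-f-\alpha L$. By Lemma 6, some option with $N$ customers and length $\ell$ satisfies
$$\ell-\theta'N\le\alpha L+f+2\tau-\theta'k .$$
By the choice of slope, the left side is at least $\varphi(k)-\theta'k$. ∎

**The reference solution.** If any run records a supply at the smallest price, Lemma 8 gives a feasible solution with $P$ customers, and we are done. Otherwise, fix the largest price $\theta$ at which no run records a supply. Either $\theta=\Delta/(\epsilon P)$, or we have a supply at price $(1+\epsilon)\theta$. In the latter case, we reserve the piece of that supply.

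For the analysis, we maintain a reference solution, starting with the paths of Lemma 2. It has three kinds of parts.

- An *open* piece has a path through distinct current sites, and *claims* at most $P/M$ items at those sites.
- A *closed* piece has no claims. It is either the reserved piece, travelled directly, or a two-edge walk through the representative of a set-aside region.
- A set-aside region has a collection of paths on its sites, each claiming at most $P/M$ items.

Initially all pieces except the reserved one are open. No item is claimed twice, and each claimed item is among the first $\epsilon^3P$ items of its site.

The *travel* of a piece is its excess. The travel of a set-aside path is its length when closed through the root of its contracted graph. Let $k$ be the number of claims, and put
$$C=\alpha\cdot(\text{total travel})+(\text{total fee of the claims}).$$

Before each round, and after the last, we *prune* the open pieces by applying two rules as long as possible:

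- Drop a claim whose fee exceeds $\theta$.
- Skip a nonempty block of consecutive sites, dropping the piece's claims there, if the sum of $\theta-\text{fee}$ over those claims is at most $\alpha$ times the length saved.

Let $D$ count all claims dropped by pruning. Neither rule increases $C+\theta D$.

**Lemma 10.** *Let $\sigma$ be a power of two such that exactly the rounds at scales below $\sigma$ have been performed. In a pruned open piece, every subpath of sites with excess at most $\Lambda\sigma$ is $\kappa$-sparse.*

*Proof.* Otherwise, take a minimal subpath $Z$ that is not $\kappa$-sparse. It is $(\kappa+1)$-sparse and has excess at most $\Lambda\sigma$. Let $\mathcal B(a,r)$ violate $\kappa$-sparsity.

Let $u_0$ be the first site of $Z$ in this ball. Let $u_i$ be the first later site in the ball whose distance along $Z$ from $u_{i-1}$ is at least $60r$. Suppose this process ends at $u_m$. Call the subpaths between consecutive $u_i$ *petals*.

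A petal contributes at most $62r$ to the sparsity sum. Indeed, it has length below $60r$ up to its penultimate visit to the ball, and at most two further edges meet the ball. The parts before $u_0$ and after $u_m$ together contribute at most $62r$. Hence $m>8Kh+5\Lambda$.

A petal of length $\ell$ has excess at least $\ell-2r\ge29\ell/30$. So at most $5\Lambda$ petals are longer than $\sigma/4$. Among the others, some $8K$ have lengths in $(\sigma'/4,\sigma'/2]$ for a single earlier scale $\sigma'$. These petals lie in $\mathcal B(a,\sigma')$, and each has an interior site.

Because the piece is pruned, the interior sites of such a petal satisfy $\sum_v\pi_v(\theta)>\alpha(\ell-2r)$. Concatenate the interiors of the $8K$ petals. The resulting path is $(\kappa+1+8K)$-sparse, and hence $2\kappa$-sparse. When closed through $a$, it has length at most $\sum(\ell+2r)$. Its value in Step 1 is therefore at least
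$$\sum\bigl(\alpha(\ell-2r)-\ell-2r\bigr)\ge\sum\ell/2\ge K\sigma'.$$

A site created at scale $\sigma''$ is at distance greater than $3\sigma''$ from every other current site. This remains true when later sites are created. Our path has at least two sites and diameter at most $2\sigma'$, so none of its sites was created at scale $\sigma'$ or later. All of them were thus present at the start of round $\sigma'$.

It follows that $a$ was thick in that round. Some centre was within $2\sigma'$ of $a$, so Step 3 removed all these sites. This is a contradiction. ∎

For a radius $R$, consider the edges between consecutive sites of open pieces. Call such an edge *inner* if its length is at most $R$ and both ends have $d_A\le R$. Call it *broken* if it is not inner and at least one end has $d_A\le R$. Let $I$ be the total length of the inner edges and $b$ the number of broken edges.

**Lemma 11.** *Suppose that, in round $\sigma$, each open piece has excess at most $\gamma\Delta$ and their total excess is at most $\Delta$. For every choice of $R$, the regions visited by open pieces contain at most $\delta\Delta/(H\sigma)$ centres in total. For some choice of $R$,*
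$$Rb\le8\eta I+16\delta\Delta .$$

*Proof.* Link centres at distance at most $3H\sigma$. Say that a component is *near* an open piece if one of its centres is within $H\sigma$ of a site of that piece. Let $A^*$ be the union of the components near open pieces. It contains the centres of all visited regions. Put $N=\delta\Delta/(H\sigma)\ge2M$.

Suppose $|A^*|>N$. The components near some piece then contain more than $N/(2M)$ centres. Attach $\lfloor N/(2M)\rfloor+1$ of them to that piece, one at a time, by doubled edges of length at most $3H\sigma$. The resulting walk has excess at most $\gamma\Delta+6\delta\Delta/M\le2\gamma\Delta$.

Step 2 therefore visits at least $N/(6M)$ centres. Their witnesses use disjoint sites. For the walk built in that step, $\theta$ times the number of customers minus the excess is at least
$$\frac{NK\sigma}{6M}-2\gamma\Delta=\frac{3\Delta}{\epsilon}-2\gamma\Delta\ge2\theta P .$$
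Each of its customers is within $\sigma+\eta\Delta\le\gamma\Delta/2$ of a visited centre. The walk is thus a supply, contrary to the choice of $\theta$. This proves $|A^*|\le N$.

For the second claim, let $\mu(r)$ be the sum of $\min\{d(e),r\}$ over the edges between consecutive sites of open pieces that have an end with $d_A\le r$. We first show that $\mu(H\sigma)\le2\Delta$.

Fix an open piece $W$ starting at $a_j$. Put $r=H\sigma$, and call $d(a_j,v)$ the *height* of $v$. Let $\Gamma$ be the set of real numbers within $2r$ of the height of a centre in $A^*$. Its measure is at most $4rN=4\delta\Delta$. Each counted edge contributes at most its regret plus the measure of the part of $\Gamma$ that it crosses upwards.

Almost every height is crossed upwards at most once more often than downwards. The total descent is at most $\mathrm{ex}(W)/2$. So $W$ contributes at most $\frac32\mathrm{ex}(W)+4\delta\Delta$. Summing over the pieces gives $\mu(H\sigma)\le2\Delta$.

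By the choice of $J$, some $r\in\{\sigma,4\sigma,\dots,4^{J-1}\sigma\}$ satisfies
$$\mu(4r)-\mu(r)\le\eta\mu(r)+2\delta\Delta. \tag{3}$$
Otherwise we would have $\mu(H\sigma)>2\delta\Delta(1+\eta)^{J-1}\ge2\Delta$.

Choose $R$ uniformly in $[3r,4r]$. If an edge has an end with $d_A\le r$, it can be broken only if its length exceeds $2r$. It then contributes at least $r$ to $\mu(4r)-\mu(r)$. Any other edge that can be broken contributes $\min\{d(e),4r\}$ to this difference, and is broken with probability at most $\min\{1,d(e)/r\}$.

Hence some $R$ has $rb\le\mu(4r)-\mu(r)$. Rounding $R$ down to an integer changes neither $b$ nor $I$. Since $\mu(r)\le I+rb$, inequality (3) gives $rb\le2\eta I+4\delta\Delta$. Finally, $R\le4r$. ∎

**Lemma 12.** *For suitable guesses, the reference solution after the last round and the final pruning satisfies*
$$C+\theta D\le\alpha(1-\epsilon)\Delta+O(\eta\Delta),\qquad (1-3\epsilon)P\le k+D\le P .$$
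*Each open piece and each set-aside path has travel at most $\gamma\Delta$, and its sites form a $\kappa$-sparse path. All claimed fees are at most $\theta$.*

*Proof.* We proceed by induction over the rounds, maintaining the hypotheses of Lemma 11. In each round, choose $R$ by that lemma. No visited region is discarded, and the visited regions have total skeleton length at most $3\delta\Delta$.

A *run* is a maximal subpath of removed sites joined by inner edges; it may be a single site. Each run lies in one region. Every run either starts at the first site of its piece or follows a broken edge. The number $q$ of runs is therefore at most $b+2M$, and
$$Rq=O(\eta I+\delta\Delta).$$

Cut the runs greedily into at most $q+\eta I/R$ paths of length at most $R/\eta\le\Lambda\sigma$. These paths are $\kappa$-sparse by Lemma 10. When closed through their roots, each has length at most $R/\eta+2R\le\gamma\Delta$. Their total closed length is at most
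$$I+2Rq+2\eta I=I+O(\eta I+\delta\Delta). \tag{4}$$

Next, reroute each open piece. Delete its inner edges and join both ends of each run to their nearest centres. For every region that the piece visits, add each skeleton edge once or twice so that all centres have even degree. Ignoring isolated sites, the resulting multigraph is connected and has an Euler trail between the ends of the piece. Shortcut this trail to the surviving sites and the representatives. The total excess of the pieces changes by at most
$$-I+2Rq+12M\delta\Delta=-I+O(\eta I+\eta\Delta/h). \tag{5}$$
No individual excess grows by more than the error term in (5).

Set aside exactly the regions with more than $\epsilon^3P$ claims. Their paths from (4) keep these claims. The claims leave the open pieces permanently, so fewer than $\epsilon^{-3}$ regions are ever set aside.

Each such region had claims from more than $\epsilon^3M=\epsilon^{-3}$ open pieces. We can therefore assign it a piece of its own. Close that piece by shortcutting it to the representative and dropping its remaining claims. The other pieces skip this representative. These operations do not increase $C$. Over all rounds, they lose at most $\epsilon^{-3}P/M=\epsilon^3P$ claims.

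In any other region with $k'$ claims, claim the first $k'$ items of the new site instead. Give each piece as many as it had before. By Lemma 9, the total fee grows by at most $\alpha$ times the closed length of the region's paths, plus twice its skeleton length.

The terms $\alpha I$ arising from (4) and (5) cancel. Thus $C$ grows by $O(\eta I+\eta\Delta/h)$ in this round. Since excess is nonnegative, (5) also shows that the values of $I$ sum to $O(\Delta)$ over the rounds so far. All errors together are therefore $O(\eta\Delta)$. As $\eta=\epsilon\gamma$ and $\epsilon$ is small, the hypotheses of Lemma 11 persist. This proves the bound on $C+\theta D$.

The sum $k+D$ starts between $(1-2\epsilon-1/M)P$ and $P$, and falls only when a piece is closed. Finally, the first unused scale satisfies $\Lambda\sigma>\Delta$. Lemma 10 therefore applies to the whole sequence of sites in each remaining open piece. ∎

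**Lemma 13.** *Given $k$ and the closed pieces, a randomized quasi-polynomial-time procedure succeeds with probability $1-O(\epsilon)$. On success, it returns walks for the pieces of total excess at most $C/\alpha+\epsilon\Delta/2$, travelling the reserved piece directly. Counting failure as zero, the expected number of customers is at least $k/\alpha-O(\epsilon P)$.*

*Proof.* A *column* for an open piece is a walk between its ends whose sites form a possibly empty path of $\mathcal Z$ on the current sites. A column for a set-aside region is a path of $\mathcal Z$ on the sites of that region. Every column must have travel at most $\gamma\Delta$. It carries at most $P/M$ items from its sites, each of fee at most $\theta$ and among the first $\epsilon^3P$ of its site.

Give the columns nonnegative weights, summing to one for each open piece. Let $y_i$ be the total weight of the columns carrying item $i$. Require $y_i\le1$ and $\sum_iy_i=k$. Minimize the weighted sum of $\alpha\cdot\text{travel}+\text{fees}$, including the fixed travel of the closed pieces.

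By Lemma 12, the optimum is at most $C\le2\Delta$. Lemma 7 again separates the dual. Omit set-aside columns without items, so that all weights are at most one.

Independently choose one column for each open piece, and include each set-aside column with probability equal to its weight. Item $i$ appears with probability
$$q_i\ge1-e^{-y_i}\ge(1-1/e)y_i\ge y_i/\alpha .$$
If it appears, keep it with probability $y_i/(\alpha q_i)$, using an independent coin. The expected number of kept items is $k/\alpha$. Let $Y$ be the total travel plus the fees of the kept items. Then $\mathbb E Y\le C/\alpha$.

A column has total fee at most $\theta P/M\le\gamma\Delta$. Omitting one chosen column changes $Y$ by at most its travel plus its fees, which is at most $2\gamma\Delta$. Omitting one kept item changes $Y$ by its fee, which is at most $\gamma\Delta$.

The Efron–Stein inequality [8] gives $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$ whenever $Y_j$ does not depend on the $j$-th independent choice. Hence
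$$\operatorname{Var}Y\le3\gamma\Delta C\le6\gamma\Delta^2 .$$
The number $Q$ of items on the chosen columns, counted with multiplicity, has mean $k$ and variance at most $kP/M$.

Declare failure if $Y>\mathbb EY+\epsilon\Delta/4$ or $Q>2P$. By Chebyshev's inequality, this has probability $O(\epsilon^3)$. Since $\mathbb EQ^2\le2P^2$, Cauchy–Schwarz shows that failure costs $O(\epsilon P)$ kept items in expectation.

It remains to turn items into customers. Suppose $k_v\le\epsilon^3P$ items are kept at site $v$. Their fees sum to at least $\varphi_v(k_v)$. So some distribution over the options of $v$ collects $k_v$ customers in expectation, with expected length at most those fees.

Consider an option of probability $w$ and length $\ell$ that has $N>\epsilon^2P$ customers. By averaging over cyclic intervals, some $\epsilon^2P$ consecutive customers span a path of length at most $\ell\epsilon^2P/N$. Closing this path through $v$ costs at most $2\eta\Delta$. Replace the option by this closed walk, with weight $wN/(\epsilon^2P)$.

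These replacements preserve the weighted number of customers. They add at most $(2P/(\epsilon^2P))\cdot2\eta\Delta=4\epsilon^4\Delta$ to the weighted length over all sites. The weights at each site now sum to at most $1+\epsilon$. Divide all weights by $1+\epsilon$, and give any remaining weight to the empty option.

We now have a fractional choice of one option per site, and every option used has at most $\epsilon^2P$ customers. Maximize the number of customers over these fractional choices without increasing the length. A basic optimum is fractional at no more than one site. Dropping that site loses at most $\epsilon^2P$ customers.

Insert the chosen options, and attach each set-aside region to its closed piece through its skeleton. The skeletons add at most $6\delta\epsilon^{-3}\Delta\le\eta\Delta$. The total excess is at most
$$C/\alpha+\epsilon\Delta/4+4\epsilon^4\Delta+\eta\Delta\le C/\alpha+\epsilon\Delta/2 .\qquad∎$$

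**Theorem 14.** *There is a randomized algorithm for the AOP in undirected graphs that always returns a feasible walk and has expected profit at least $\mathrm{OPT}/1.64$. On inputs of size $N$, it runs in time $N^{(\log N)^{O(1)}}$.*

*Proof.* Guess $k$, $D$ and the closed pieces, and apply Lemma 13. On failure, return a shortest $s$–$l$ path.

If $\theta=\Delta/(\epsilon P)$, Lemma 12 gives $D\le2\epsilon P$, and we use the output as it stands.

Otherwise, we have a supply at price $(1+\epsilon)\theta$ for the reserved piece. If the output already has $P$ customers, we keep it. If not, we use Lemma 8 to add $\lfloor D/(\alpha(1+\epsilon))\rfloor$ new customers, at excess at most $\theta D/\alpha+3\gamma\Delta$.

In either case, Lemma 12 bounds the total excess by
$$\frac{C+\theta D}{\alpha}+\frac{\epsilon\Delta}{2}+3\gamma\Delta\le\Bigl(1-\frac\epsilon2+O(\gamma)\Bigr)\Delta\le(1-\eta)\Delta .$$
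The solution is therefore feasible. Its expected number of customers is at least
$$(k+D)/\alpha-O(\epsilon P)\ge P/\alpha-O(\epsilon P).$$
By Lemma 1, the expected AOP profit is at least $(1/\alpha-O(\epsilon))\mathrm{OPT}$. Since $\alpha<1.64$, a sufficiently small absolute constant $\epsilon$ gives the claimed ratio.

Each of the $O(\log n)$ rounds involves polynomially many guesses, and the other guesses are polynomial in number. Each run makes polynomially many calls to Lemma 7 with polylogarithmic sparsity. This proves the time bound. ∎

## 7 The Mixed Orienteering Problem

In the undirected MOP, nodes also carry profits, each earned once. As observed in [11, Lemma 12], the profit of a node can be moved to a new pendant edge of time zero. This turns the instance into an AOP instance and preserves approximation ratios. The OP is the case of the MOP in which the original edges have no profit. Corollary 4 and Theorem 14 therefore give our last result.

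**Corollary 15.** *For every fixed $\epsilon>0$, the undirected MOP has a deterministic polynomial-time $(1+2/\sqrt e+\epsilon)$-approximation. The undirected MOP and the undirected OP have randomized quasi-polynomial-time algorithms with expected profit at least $\mathrm{OPT}/1.64$.*
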